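# Optimal Learning Rate Schedules for the Categorical Compact Genetic Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing runtime analyses of the categorical compact genetic algorithm (ccGA) keep its learning rate $\eta$ fixed. We ask how fast the ccGA can be when $\eta$ may change during the run. On categorical OneMax (COM) with $D$ dimensions and $K$ categories, the answer is $\Theta((K+D\ln^2K)\ln D)$ iterations with high probability. The best previous upper bound was $O(DK\ln D\ln K)$. The optimum is attained by an *increasing* learning rate: the population size $1/\eta$ is reduced by one whenever the two samples nearly tie. The lower bound holds for every adaptive schedule, even one that knows the optimal solution. Our bounds extend to variables with unequal numbers of categories and show that a smaller search space can be harder. Restricting half of the variables to two categories raises the optimal runtime to $\Theta(DK\ln D)$. On KVal, every schedule needs $\Omega(D^2K\ln D)$ iterations.

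## 1 Introduction

Many black-box problems, neural architecture search among them, have categorical variables. Probabilistic model-based algorithms solve them by sampling from a distribution and moving its parameter toward the better samples. One of the simplest is the ccGA, which extends the compact genetic algorithm (cGA) of Harik et al. (1999) from bits to $K$ categories. Its only hyperparameter is the learning rate $\eta$, whose inverse is called the population size. A large rate lets random fluctuations, known as genetic drift, eliminate an optimal category. A small rate wastes evaluations.

Hamano et al. (2024) drew attention to a feature that the binary case lacks. The probability of each optimal category starts at $1/K$ and must grow through about $\ln K$ scales. It is not clear that one learning rate suits all these scales, or that a shared rate suits variables starting on different scales. We therefore ask: *what is the best runtime achievable by varying the learning rate, and how does it depend on the numbers of categories of the individual variables?*

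### 1.1 Runtime Analysis of ccGA

In the binary domain, Droste (2006) showed that the cGA has different runtimes on OneMax and BinVal. Sudholt and Witt (2019) and Witt (2018) refined these results.

Hamano et al. (2024) analyzed the categorical counterparts COM and KVal. With their largest admissible constant rates, the runtimes are $O(DK\ln^2(DK))$ and $O(D^2K^2\ln^2K\ln(DK))$, respectively. They left open whether the dependence on $K$ differs between the two functions when the rate is chosen ideally for each.

The same algorithm was introduced as the $r$-cGA by Ben Jedidia et al. (2024). Adak and Witt (2025) improved the bound on COM to $O(DK\ln D\ln K)$ for $K$ polynomial in $D$, which is the best bound we know of. Krejca and Witt (2026) matched it, up to logarithmic factors and for $K=O(D^{1/6-\varepsilon})$, on a OneMax variant that distinguishes all categories. COM is also the scoring function of black-peg Mastermind, whose randomized query complexity is $\Theta(K+D\ln K/\ln D)$ (Martinsson and Su, 2020).

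All these analyses of the ccGA use a constant rate and equal numbers of categories. Adaptive rates are used in practice (Akimoto et al., 2019), and restart schemes that change the rate between runs have been analyzed (Zheng and Doerr, 2023). We know of no earlier tight bound for rates that change within a run.

### 1.2 Contributions

Let variable $d$ have $K_d\ge2$ categories, and put

$$
K=\max_dK_d,\qquad H_j=\sum_{d:\,K_d\ge2^j}\frac1{K_d},\qquad J=1+\sum_{j\ge1}\sqrt{H_j}.
$$

"With high probability" means with probability $1-O(D^{-c})$ for some $c>0$, uniformly in the $K_d$. As in Hamano et al. (2024), the algorithm has no borders on its probabilities. The following statements hold with high probability.

- An explicit increasing schedule optimizes COM in $O(KJ^2\ln D)$ iterations (Theorem 2).
- If at least $D^\varepsilon$ variables have $K$ categories, every schedule needs $\Omega(KJ^2\ln D)$ iterations on COM (Theorem 3).
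- If all $K_d$ equal $K=o(D)$, a schedule that never raises the rate needs $\Omega(D\sqrt K\ln D)$ iterations on COM (Theorem 4). The optimum in this case is $\Theta(D\ln^2K\ln D)$.
- Every schedule needs $\Omega(D^2K\ln D)$ iterations on KVal (Theorem 5).

The three lower bounds come from one budget theorem (Theorem 1), which makes no smallness assumption on the learning rates.

### 1.3 Organization of Paper

Section 2 defines schedules. Section 3 collects basic lemmas, and Section 4 states the budget theorem. Sections 5 and 6 treat COM and KVal, and Section 7 concludes. The proofs for Sections 3 and 4 are in the appendix.

## 2 ccGA with a Learning Rate Schedule

A solution $x$ consists of one-hot vectors $x_d\in\{0,1\}^{K_d}$. Under the distribution $P_\theta$ these are independent, with $\Pr(x_{d,k}=1)=\theta_{d,k}$. Initially $\theta_{d,k}=1/K_d$.

The ccGA stays in the simplex because all entries of $\theta$ are multiples of the learning rate. To keep this property when the rate changes, we view $\theta_d$ as an urn of $N$ balls, of which $N\theta_{d,k}$ have label $k$. Initially $N$ is the least common multiple of the $K_d$. There are three operations.

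- **Update.** Draw $x,x'$ independently from $P_\theta$. Let $(x^{\langle1\rangle},x^{\langle2\rangle})$ be $(x,x')$ if $f(x)\ge f(x')$ and $(x',x)$ otherwise. Set $\theta\leftarrow\theta+\eta(x^{\langle1\rangle}-x^{\langle2\rangle})$ with $\eta=1/N$.
- **Splitting.** Multiply $N$ by a positive integer and leave $\theta$ unchanged.
- **Deletion** (for $N\ge3$). Remove a uniformly random ball from each urn, independently. Equivalently, draw $y\sim P_\theta$, set $\theta\leftarrow\theta+\eta(\theta-y)$ with $\eta=1/(N-1)$, and decrease $N$ by one.

A *schedule* performs finitely many splittings and deletions before each update. Its decisions may be randomized and may depend on the whole history and on $f$. Both operations preserve the expectation of $\theta$, and together they realize every sequence of population sizes $N\ge2$. The usual ccGA is the schedule that splits once at the start.

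Only updates evaluate $f$, so only updates count as iterations. The first hitting time $T_{\rm Hit}$ is the number of updates up to and including the first one that samples the optimum. We consider

$$
f_{\rm COM}(x)=\sum_{d=1}^Dx_{d,1},\qquad f_{\rm KV}(x)=\sum_{d=1}^D\sum_{k=1}^K(K-k)K^{D-d}x_{d,k},
$$

where KVal has $K_d=K$ for all $d$. For both, the optimum has category 1 in every dimension.

Our upper bound uses the following schedule. Here $x$ and $x'$ are in the order of generation, before ranking.

> **Algorithm 1: near-tie schedule with parameter $N_0$**
>
> 1. Split until $N\ge N_0$, and then delete until $N=N_0$. Put $N_*=\lfloor N_0/\sqrt K\rfloor$.
> 2. Repeat: perform an update; if $f(x)-f(x')\in\{0,1\}$ and $N>N_*$, perform one deletion.

## 3 Lemmas Related to Single Moves and First Hitting Times

We call updates and deletions *moves* and number them $i=0,1,\dots$. The $\sigma$-algebra $\mathcal F_i$ contains the history before move $i$, together with the type of this move and its step size $\eta_i\le1/2$. When discussing one move, we drop the index $i$, condition on $\mathcal F_i$, and mark values after the move by a superscript $+$.

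The *martingale part* of a process is the sum of its increments minus their conditional expectations. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $D$, the $K_d$ or the schedule.

Write

$$
p_d=\theta_{d,1},\qquad q_d=p_d(1-p_d),\qquad V=\sum_dq_d.
$$

In an update, let $Z_d=x_{d,1}-x'_{d,1}$ and $S=\sum_dZ_d$, so that $\mathbb E[S^2]=2V$. Define the *bias* of variable $d$ by

$$
b_d=\Pr(S-Z_d\in\{0,1\})\ \text{ on COM},\qquad b_d=\prod_{j<d}\|\theta_j\|^2\ \text{ on KVal},
$$

where the norm is Euclidean. For a deletion, put $b_d=0$.

**Lemma 1.** *In an update on COM or KVal, $\Pr(p_d^+=p_d\pm\eta)=q_d(1\pm b_d)$. Every move satisfies*

$$
\mathbb E[p_d^+-p_d]=2\eta q_db_d,\qquad \mathbb E[(p_d^+-p_d)^2]\le2\eta^2q_d. \tag{1}
$$

*In an update on COM, the near-tie probability $s=\Pr(S\in\{0,1\})$ satisfies*

$$
(1-q_d)b_d\le s\le b_d\quad\text{for all }d,\qquad \frac1{2+8\sqrt V}\le s\le\frac1{\sqrt{2V}}. \tag{2}
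$$

The drift formulas for updates are due to Hamano et al. (2024). The two bounds in terms of $V$ follow arguments of Adak and Witt (2025) and Droste (2006). The first part of (2) says that one observable event measures the bias of all variables at once.

**Lemma 2.** *Consider one move. If the functions $\varphi_d$ are determined before the move and $\varphi_d$ is $\ell_d$-Lipschitz on $[p_d-\eta,p_d+\eta]\cap[0,1]$, then*

$$
\operatorname{Var}\Big(\sum_d\varphi_d(p_d^+)\Big)\le4\eta^2\sum_d\ell_d^2q_d.
$$

*Moreover, $\operatorname{Var}(\sum_{d\in A}\|\theta_d^+\|^2)\le16\eta^2|A|$ for every set $A$ of variables.*

**Lemma 3.** *Under any schedule and at any stopping time, the conditional probability of sampling the optimum in the next $T$ updates is at most $\prod_d\big(1-(1-p_d)^{2T}\big)$.*

The proofs are in Appendix B.

## 4 A Budget Theorem for Learning Rates

Consider COM or KVal. Suppose that each move is assigned an $\mathcal F_i$-measurable number $s_i\in[0,1]$, with $s_i=0$ for deletions. Put $\sigma_i=2\eta_is_i\le1$. Call variable $d$ *controlled* if $(1-q_d)b_d\le s$ in every move. Since $q_d/(1-q_d)\le p_d$, a controlled variable satisfies

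$$
\mathbb E[p_d^+]\le(1+\sigma)p_d. \tag{3}
$$

Let $t_k$ be the number of updates before move $k$, and define

$$
G_k=\prod_{i<k}(1+\sigma_i),\qquad v_k=\sum_{i<k}\frac{\eta_i^2}{G_i},\qquad \Pi_k=\prod_{i<k}(1-2\eta_i^2),\qquad \Sigma_k=\sum_{\substack{i<k\\ i\text{ an update}}}\frac{\eta_i}{\sqrt{G_i}}.
$$

The factor $G_k$ measures the growth that selection has offered to the optimal categories, and $v_k$ measures the noise relative to this growth. The next theorem says that a successful run must push $G$ beyond

$$
G_*=\min\{K,D\}^{1/5}
$$

while keeping $v$ and $\Sigma$ small.

**Theorem 1.** *Fix $\varepsilon\in(0,1]$ and let $D$ be sufficiently large. Let $M$ be a set of $m\ge D^\varepsilon$ controlled variables with $K$ categories each. For every schedule and every integer $T\le KD^3$, there is a stopping time $\nu$ with $t_\nu\le T$ and the following properties. The constants depend only on $\varepsilon$.*

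*(a) For all $k\le\nu$, we have $v_k\le C(1+\ln G_k)/K$, $\ \sum_{i<k}\eta_i^2\le C$ and $\Pi_k\ge c$.*

*(b) For all $k\le\nu$, we have $\Sigma_k\le C+C\sqrt{t_k/(K\ln D)}$.*

*(c) Let $A\supseteq M$ consist of controlled variables, and put $H=\sum_{d\in A}1/K_d$ and $P=\sum_{d\in A}p_d/G$. Suppose that the increments of a process have conditional variance $O(\eta^2P/G)$ before $\nu$. Then, with probability $1-O(m^{-1/2}\ln D)$, its martingale part has absolute value at most $Hm^{-1/4}$ up to time $\nu$.*

*(d) With probability $1-O(m^{-1/3})$, all of the following hold. Every move before $\nu$ starts with $\sum_{d\in M}p_d\le m/\sqrt K$. No move before $\nu$ samples the optimum. If $T_{\rm Hit}\le T$, then $G_\nu>G_*$.*

The proof is in Appendix C. Weighing the sum of the step sizes against the sum of their squares is classical (Robbins and Monro, 1951). Dividing by $G$ is borrowed from the theory of branching processes.

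## 5 Runtime Analysis on Categorical OneMax

In this section, $s$ is the near-tie probability in an update and zero in a deletion. By (2), all variables are controlled.

### 5.1 Upper Tail Bound of the Runtime on COM

#### 5.1.1 Main Result and Outline of the Proof

Algorithm 1 is suggested by the Cauchy–Schwarz inequality $\Sigma_k^2\le t_kv_k$, which is tight when $\eta$ is proportional to $\sqrt G$. An update multiplies $G$ by $1+2s/N$, so $N$ should decrease by about $s$. One deletion per near tie does this in expectation.

We first show that each $p_d$ stays within a constant factor of $N_0^2/(K_dN^2)$ until this quantity reaches one. This bounds $V$, and hence the waiting time for each deletion. When $N=N_*$, all $p_d$ are bounded away from zero, and we finish with a square-root potential, as in the binary case (Sudholt and Witt, 2019).

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that the following holds for all $D$ and $K_1,\dots,K_D$. If $R:=N_0/(KJ)\ge c_1$, then Algorithm 1 on COM satisfies*

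$$
\Pr(T_{\rm Hit}\le c_1N_0J)\ge1-c_1De^{-c_2R}.
$$

*In particular, for $D\ge2$, a suitable $N_0=\Theta(KJ\ln D)$ gives $T_{\rm Hit}=O(KJ^2\ln D)$ with probability at least $1-1/D$.*

#### 5.1.2 Details of the Proofs

We take $R$ sufficiently large. Since $J\ge\sqrt{H_1}\ge\sqrt{D/K}$,

$$
N_*\ge R\sqrt D/2,\qquad N_*\sqrt D\le N_0J. \tag{4}
$$

In this subsection, $\Delta$ denotes the change during one iteration, including the possible deletion. For $p=p_d$ and $q=q_d$, we have

$$
\frac{2qs}N\le\mathbb E[\Delta p]\le\frac{2ps}N,\qquad |\Delta p|\le\frac3N,\qquad \mathbb E[(\Delta p)^2]\le\frac{10q}{N^2}. \tag{5}
$$

For the update, this follows from (1)–(3). Given the update, the deletion contributes mean zero and second moment at most $4q^+/N^2$, and $\mathbb E[q^+]\le q+2q/N\le2q$.

**Lemma 4.** *Let $\lambda_d=K_dN^2/N_0^2$ and $T_1=\lceil47N_0J\rceil$. With probability at least $1-CDe^{-cR}$, the following hold for all $d$.*

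*(i) During the first $T_1$ iterations, $p_d\le4/\lambda_d$.*

*(ii) If $\lambda_d\le1$ is reached within $T_1$ iterations, then $p_d\ge e^{-10}/2$ from then on.*

*Proof.* Fix $d$ and drop it from $p,q,\lambda$. After step 1 of the algorithm, $N_0p$ is hypergeometric with mean $N_0/K_d\ge R$. Thus $\lambda p\in[1/2,3/2]$ except with probability $2e^{-R/12}$. Assume this.

Stop the process when $\lambda\le1$, when $\lambda p\notin[e^{-10},4]$, or after $T_1$ iterations. Before stopping we have $N>N_*$, so the indicator $I$ of a deletion has mean $s$. With $\xi=\Delta p/p$, inequality (5) gives

$$
|\xi|\le\frac{C\lambda}N\le\frac CR\le\frac12,\qquad \mathbb E[\xi^2]+\frac1{N^2}\le\frac{C\lambda}{N^2}\le\frac{CK}{N_0^2}.
$$

Consider the potentials $X=\ln(\lambda p)$ and $Y=X+4/\lambda$. Their increments are determined by

$$
\Delta X=\ln(1+\xi)+2I\ln\Big(1-\frac1N\Big),\qquad \frac{8I}{\lambda N}\le\Delta\Big(\frac4\lambda\Big)\le\frac CN.
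$$

We use $z-z^2\le\ln(1+z)\le z$ for $|z|\le1/2$. Together with (5) and $p\le4/\lambda$, this gives $\mathbb E[\Delta X]\le0$ and

$$
\mathbb E[\Delta Y]\ge\frac{2s(1-p)}N-\frac{2s}N+\frac{8s}{\lambda N}-\frac{CK}{N_0^2}\ge-\frac{CK}{N_0^2}.
$$

Both potentials have increments of size at most $C/R$, and their conditional variances sum to at most $CT_1K/N_0^2\le C/R$. By Freedman's inequality, both martingale parts stay in $[-1/2,1/2]$ except with probability $4e^{-cR}$.

In that case, up to and including the stopping time,

$$
X\le\ln\tfrac32+\tfrac12<\ln4,\qquad Y\ge-\ln2-\tfrac12-C/R\ge-2.
$$

Since $\lambda\ge1/2$ up to that time, also $X\ge-10$. Hence the process is not stopped by $\lambda p$ leaving its interval. This proves (i), which is trivial once $\lambda\le1$. It also shows that $p\ge e^{-10}$ when $\lambda\le1$ is first reached, if this happens within $T_1$ iterations.

For (ii), put $\beta=R/60$. By (2) and $V\le D/4$, we always have $s\ge1/(6\sqrt D)$. So (4) gives $\beta\le sN/5$, and in particular $|\beta\Delta p|\le1$. By (5),

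$$
\mathbb E[e^{-\beta\Delta p}]\le1-\frac{2\beta qs}N+\frac{10\beta^2q}{N^2}\le1.
$$

Thus $e^{-\beta p}$ is a supermartingale. By Ville's inequality, the probability that $p$ ever falls from at least $e^{-10}$ to below $e^{-10}/2$ is at most $e^{-cR}$. A union bound over $d$ completes the proof. ∎

*Proof of Theorem 2.* We first bound the time needed to reach $N_*$. While Lemma 4(i) holds,

$$
V\le\bar V(N):=\sum_d\min\Big\{1,\frac{4N_0^2}{K_dN^2}\Big\}.
$$

By (2), an iteration with $N>N_*$ then ends in a deletion with probability at least $1/\mu_N$, where $\mu_N=2+8\sqrt{\bar V(N)}\le10\sqrt D$.

Let $k\ge1$ satisfy $2^{k-1}\le N_0^2/N^2<2^k$. At most $2^{j+1}H_j$ variables have $2^j\le K_d<2^{j+1}$. Therefore

$$
\bar V(N)\le2^{k+2}H_k+\sum_{1\le j<k}2^{j+1}H_j,\qquad \sqrt{\bar V(N)}\le2\sum_{j=1}^k2^{j/2}\sqrt{H_j}.
$$

The index $j$ occurs in the last sum for at most $N_02^{-(j-1)/2}$ values of $N$. Hence

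$$
\sum_{N\le N_0}\mu_N\le2N_0+16\sqrt2\,N_0(J-1)\le23N_0J.
$$

We dominate the waiting times by independent geometric variables with means $\mu_N$. At $h\le1/(2\mu)$, the moment generating function of a geometric variable with mean $\mu$ is $1/(1-\mu(1-e^{-h}))\le e^{2h\mu}$. Take $h=1/(20\sqrt D)$. By Markov's inequality, the probability that Lemma 4(i) holds but $N>N_*$ after $T_1$ iterations is at most $e^{-hN_0J}\le e^{-R/20}$.

We next consider the iterations with $N=N_*$. All $\lambda_d$ are now at most one, so Lemma 4(ii) applies. Let $\Gamma=\sum_d(1-p_d)$. Each iteration decreases $\Gamma$ by exactly $|S|/N_*$. While $\Gamma>1/2$ and all $p_d\ge e^{-10}/2$, we have $c\Gamma\le V\le\Gamma$, and (1) and (2) give

$$
\mathbb E|S|=2\sum_dq_db_d\ge2sV\ge c\sqrt\Gamma.
$$

The variable $\zeta=-N_*\Delta\sqrt\Gamma$ lies between $|S|/(2\sqrt\Gamma)$ and $|S|/\sqrt\Gamma$. Thus $\mathbb E[\zeta^2]\le2$ and $\mathbb E[\zeta]\ge a$ for an absolute constant $a>0$. It follows that $\mathbb E[e^{-a\zeta/2}]\le1-a^2/4$.

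By (4), the values of $\zeta$ sum to at most $N_0J$. So the two conditions on $\Gamma$ and the $p_d$ persist for $t$ iterations with probability at most $\exp(aN_0J/2-a^2t/4)$. This is at most $e^{-R}$ for a suitable $t=O(N_0J)$.

Once $\Gamma\le1/2$, it remains so, and each sample is optimal with probability $\prod_dp_d\ge1-\Gamma\ge1/2$. Another $\lceil N_0J\rceil$ iterations then fail with probability at most $e^{-R}$. Adding the times and the failure probabilities proves the theorem. ∎

### 5.2 Lower Tail Bound of the Runtime on COM

#### 5.2.1 Main Result and Outline of the Proof

Theorem 1 bounds $\Sigma$ from above, so it remains to bound it from below. By (2), selection is weak when $V$ is large. We show that $V=\Omega(GH_j)$ until $G$ reaches a small power of $2^j$, whatever the schedule does. Each scale $j$ then contributes $\Omega(\sqrt{H_j})$ to $\Sigma$.

**Theorem 3.** *For every $\varepsilon\in(0,1]$, there is $c_3>0$ such that the following holds. If at least $D^\varepsilon$ variables have $K$ categories, then every schedule on COM satisfies*

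$$
\Pr(T_{\rm Hit}>c_3KJ^2\ln D)\ge1-O(D^{-\varepsilon/3}).
$$

The same argument shows that raising the rate is necessary. Schedules without deletions include every constant rate with $(\eta K)^{-1}\in\mathbb N$.

**Theorem 4.** *There is $c_4>0$ such that the following holds. If all $K_d$ equal $K\le c_4D$, then every schedule without deletions on COM satisfies*

$$
\Pr(T_{\rm Hit}>c_4D\sqrt K\ln D)\ge1-O(D^{-1/3}).
$$

#### 5.2.2 Details of the Proofs

We may assume that $D$ is large. We apply Theorem 1 with $M$ the set of variables that have $K$ categories. Let $j_*=\lfloor\log_2\min\{K,D\}\rfloor$.

**Lemma 5.** *There is $\alpha\in(0,1/5]$, depending only on $\varepsilon$, such that the following holds with probability $1-O(m^{-1/3})$. For all $1\le j\le j_*$ and all $k\le\nu$ with $G_k\le2^{\alpha j}$, we have $V_k\ge cG_kH_j$.*

*Proof.* Fix $j$. Put $u=2^j$, $A=\{d:K_d\ge u\}\supseteq M$ and $H=H_j$. Consider

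$$
P=\frac1G\sum_{d\in A}p_d,\qquad Q=\frac1{G^2}\sum_{d\in A}p_d^2,\qquad U=\frac1{G\Pi}\sum_{d\in A}q_d.
$$

Initially $P=H$, $Q\le H/u$ and $U\ge H/2$. By (1)–(3), we have $\sigma q_d\le\mathbb E[p_d^+-p_d]\le\sigma p_d$. Expanding $(p_d^+)^2$ gives

$$
\mathbb E[(p_d^+)^2]\le(1+2\sigma)p_d^2+2\eta^2q_d,\qquad \mathbb E[q_d^+]\ge(1+\sigma)(1-2\eta^2)q_d-2\sigma p_d^2.
$$

Since $\Pi\ge c$ up to time $\nu$, every move before $\nu$ satisfies

$$
\mathbb E[P^+]\le P,\qquad \mathbb E[Q^+]\le Q+\frac{2\eta^2}GP,\qquad \mathbb E[U^+]\ge U-C(G^+-G)Q. \tag{6}
$$

By Lemma 2, the increments of all three processes have conditional variance $O(\eta^2P/G)$. By Theorem 1(c), their martingale parts have absolute value at most $Hm^{-1/4}$, except with probability $O(m^{-1/2}\ln D)$. Assume this, and let $k\le\nu$ satisfy $G_k\le u^\alpha$.

The first inequality in (6) gives $P_i\le2H$ for $i\le k$. The second, together with Theorem 1(a) and $K\ge u$, gives

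$$
Q_i\le\frac Hu+4Hv_i+Hm^{-1/4}\le CH\Big(\frac{1+\ln u}u+m^{-1/4}\Big).
$$

The third then gives

$$
U_k\ge\frac H2-Hm^{-1/4}-CH(u^\alpha-1)\Big(\frac{1+\ln u}u+m^{-1/4}\Big),
$$

where $C$ does not depend on $\alpha$. As $u^\alpha-1\le\alpha u^{1/5}\ln u$, we have $(u^\alpha-1)(1+\ln u)/u=O(\alpha)$ uniformly in $u\ge2$. If $\alpha\le\varepsilon/8$, then $u\le D$ gives $u^\alpha m^{-1/4}\le D^{-\varepsilon/8}$.

Hence $U_k\ge H/4$ for small $\alpha$ and large $D$, and so $V_k\ge G_k\Pi_kU_k\ge cG_kH$. A union bound over at most $\log_2D$ values of $j$ completes the proof. ∎

Define a non-increasing function $h$ on $[0,\infty)$ by $h(y)=\sqrt{H_j}$ if $(j-1)\alpha\ln2\le y<j\alpha\ln2$ with $j\le j_*$, and $h(y)=0$ otherwise. On the event of Lemma 5, inequality (2) shows that each update before $\nu$ satisfies

$$
\frac\eta{\sqrt G}\ge\sigma\sqrt{\frac V{2G}}\ge c\,\sigma h(\ln G)\ge c\int_{\ln G}^{\ln G^+}h(y)\,dy.
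$$

Deletions do not change $G$. Therefore

$$
\Sigma_k\ge c\int_0^{\ln G_k}h(y)\,dy\qquad\text{for all }k\le\nu. \tag{7}
$$

*Proof of Theorem 3.* Let $T=\lfloor c_3KJ^2\ln D\rfloor$. Since $H_j\le D2^{-j}$, we have $J=O(\sqrt D)$ and thus $T\le KD^3$. The same bound, with $H_j=0$ for $2^j>K$, gives $\sum_{j>j_*}\sqrt{H_j}<4$.

Suppose that the events of Theorem 1(d) and Lemma 5 occur and that $T_{\rm Hit}\le T$. Then $G_\nu>G_*\ge2^{\alpha j_*}$. By (7) and Theorem 1(b),

$$
c(J-5)\le\Sigma_\nu\le C+C\sqrt{c_3}\,J.
$$

This is impossible if $c_3$ is small and $J$ exceeds a suitable constant $J_0$ that does not depend on $c_3$.

If $J\le J_0$, a small $c_3$ gives $T\le(K\ln m)/8$. Then $(1-1/K)^{2T}\ge e^{-4T/K}\ge m^{-1/2}$. Applied to the initial state, Lemma 3 yields $\Pr(T_{\rm Hit}\le T)\le e^{-\sqrt m}$. ∎

*Proof of Theorem 4.* Here $m=D$, all moves are updates, and $\eta_i$ is non-increasing. Let $T=\lfloor c_4D\sqrt K\ln D\rfloor$. Suppose again that the events of Theorem 1(d) and Lemma 5 occur and that $T_{\rm Hit}\le T$.

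Let $k\le\nu$ be the first index with $G_k>2^\alpha$. By (7), $\Sigma_k\ge c\sqrt{D/K}$. For small $c_4$, this is at least twice the additive constant in Theorem 1(b), so $\Sigma_k^2\le Ck/(K\ln D)$. Since also $\Sigma_k\ge k\eta_{k-1}/2$, we obtain

$$
\eta_{k-1}\le\bar\eta:=\frac C{\sqrt{DK}\ln D},
$$

with $C$ independent of $c_4$. Let $\kappa$ be the first move that has $\eta\le\bar\eta$ and starts with $\sum_dp_d\le D/\sqrt2$. We have shown that $\kappa<\nu$. Thus the optimum is sampled within $T$ updates from the stopping time $\kappa$.

It remains to show that this last event is unlikely. From $\kappa$ on, $\sum_dp_d$ has increments $\eta|S|$, with conditional mean at most $\bar\eta\sqrt{D/2}$ and conditional variance at most $\bar\eta^2D/2$. For small $c_4$ we have $T\bar\eta\le\sqrt D/20$. The means then sum to at most $0.04D$, and the variances to at most $D^{3/2}$.

By Kolmogorov's inequality, $\sum_dp_d\le0.8D$ throughout these $T$ updates with probability $1-O(D^{-1/2})$. By the AM–GM inequality, the probability of sampling the optimum from such a state during these updates is at most $2T\cdot0.8^D$. ∎

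### 5.3 Discussion

We say that the *optimal runtime* is $\Theta(g)$ if some schedule has runtime $O(g)$ and every schedule has runtime $\Omega(g)$, both with high probability.

**Corollary 1.** *On COM, the optimal runtime is*

*(i) $\Theta((K+D\ln^2K)\ln D)$ if all variables have $K$ categories;*

*(ii) $\Theta(DK\ln D)$ if $\lfloor D/2\rfloor$ variables have two categories and the others have $K$.*

*Proof.* In (i), $J=1+\lfloor\log_2K\rfloor\sqrt{D/K}$. In (ii), $H_1=\Omega(D)$, so $J=\Theta(\sqrt D)$. Apply Theorems 2 and 3. ∎

The runtime in (i) is within a factor $O(\ln^3D)$ of the query complexity of black-peg Mastermind, for every $K$. For $K\le c_4D$, it beats every constant rate by a factor $\Omega(\sqrt K/\ln^2K)$. For $K=2$, schedules gain only a constant factor over the known $O(D\ln D)$ bound, so the effect cannot be seen in the binary domain.

Instance (ii) arises from instance (i) by discarding wrong categories. Yet for $K=D$, this raises the optimal runtime from $\Theta(D\ln^3D)$ to $\Theta(D^2\ln D)$. Binary variables make $V$ large from the first iteration. They therefore weaken selection while the optimal categories of the other variables are still rare and easily lost. In particular, assuming that all variables have the largest number of categories is not a worst-case assumption for the ccGA.

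## 6 Runtime Analysis on KVal

### 6.1 Main Result and Outline of the Proof

On KVal, the second half of the variables receives almost no selection while the first half is far from convergence. We show that this lasts until the learning rates sum to $\Omega(D)$, and then apply Theorem 1 to the second half.

**Theorem 5.** *There is $c_5>0$ such that, for all $K\ge2$, every schedule on KVal satisfies*

$$
\Pr(T_{\rm Hit}>c_5D^2K\ln D)\ge1-O(D^{-1/3}).
$$

### 6.2 Details of the Proof

Let $n=\lfloor D/2\rfloor$ and $M=\{n+1,\dots,D\}$. In updates, take $s=b_{n+1}$, so that all variables in $M$ are controlled. Apply Theorem 1 with $\varepsilon=1/2$ and $T=\lfloor c_5D^2K\ln D\rfloor$. Put

$$
W=\sum_{d\le n}(1-\|\theta_d\|^2),\qquad \Lambda_k=\sum_{\substack{i<k\\ i\text{ an update}}}\eta_i.
$$

Then $W_0\ge n/2$ and $s\le e^{-W}$.

Every move satisfies $\mathbb E\|\theta_d^+-\theta_d\|^2\le2\eta^2(1-\|\theta_d\|^2)$. The quantity $\mathbb E\langle\theta_d,\theta_d^+-\theta_d\rangle$ is zero in a deletion. In an update, it is at most $\eta$ times the probability that $x$ and $x'$ first differ in dimension $d$. Indeed, an earlier difference decides the ranking independently of dimension $d$, and $x_d=x_d'$ leaves $\theta_d$ unchanged. These probabilities sum to at most one, so

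$$
\mathbb E[W^+]\ge(1-2\eta^2)W-2(\Lambda^+-\Lambda).
$$

By Lemma 2 and Theorem 1(a), the conditional variances of the increments of $W/\Pi$ before $\nu$ sum to $O(D)$. By Kolmogorov's inequality, with probability $1-O(1/D)$,

$$
W_k/\Pi_k\ge n/4-C\Lambda_k\qquad\text{for all }k\le\nu.
$$

On this event there is a constant $a>0$ such that, for $k\le\nu$, the bound $\Lambda_k\le aD$ implies $s_k\le e^{-aD}$.

Suppose in addition that the event of Theorem 1(d) occurs and that $T_{\rm Hit}\le T$. Let $k\le\nu$ be the first index with $G_k>2^{1/5}$. If $\Lambda_k\le aD$, then $\ln G_k\le2aDe^{-aD}$, which is false for large $D$. Hence $\Sigma_k\ge\Lambda_k/2>aD/2$. But Theorem 1(b) gives $\Sigma_k\le C+C\sqrt{c_5}\,D$, a contradiction for small $c_5$ and large $D$. ∎

### 6.3 Discussion

For fixed $K$, Theorem 5 matches the upper bound of Hamano et al. (2024), so schedules gain at most a constant factor. For growing $K\le D$, the optimal runtime depends on $K$ through a factor $\ln^2K$ on COM and at least linearly on KVal. This answers, for learning rate schedules, their question of whether the two functions differ in $K$ under ideal tuning.

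## 7 Conclusion

We determined the best runtime that learning rate schedules give the ccGA on COM. It is attained by a rate that increases with every near tie, and it can grow when categories are removed. On KVal, no schedule avoids a linear factor in the number of categories.

Several questions remain. Theorem 3 assumes that polynomially many variables have the largest number of categories, and we do not claim that Theorem 5 is tight for growing $K$. Algorithm 1 uses differences of objective values, and we have not shown that rankings alone suffice. Our results also do not cover borders or larger sample sizes.

## Appendix A: Existing Theorems and Lemmas

Let $(\mathcal M_k)$ be a martingale with $\mathcal M_0=0$, let $\mathcal V$ be the sum of the conditional variances of its increments, and let $a>0$.

- **Kolmogorov's inequality.** $\Pr(\sup_k|\mathcal M_k|\ge a)\le\mathbb E[\mathcal V]/a^2$.
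- **Freedman's inequality** (Freedman, 1975). If the increments have absolute value at most $b$ and $\mathcal V\le w$, then $\Pr(\sup_k|\mathcal M_k|\ge a)\le2\exp(-a^2/(2w+2ab))$.
- **Ville's inequality.** A nonnegative supermartingale $(X_k)$ satisfies $\Pr(\sup_kX_k\ge a)\le\mathbb E[X_0]/a$.
- **Sampling without replacement** (Hoeffding, 1963). A hypergeometric variable $X$ with mean $\mu$ satisfies $\Pr(|X-\mu|\ge\mu/2)\le2e^{-\mu/12}$.

## Appendix B: Proof of Lemmas

*Proof of Lemma 1.* The $Z_d$ are independent, and $Z_d$ takes each of the values $\pm1$ with probability $q_d$. On COM, let $\pi_k=\Pr(S-Z_d=k)=\pi_{-k}$. Then

$$
\Pr(p_d^+=p_d+\eta)=q_d\big(\Pr(S-Z_d\ge-1)+\Pr(S-Z_d\le0)\big)=q_d(1+\pi_0+\pi_1)=q_d(1+b_d).
$$

On KVal, the samples agree in the first $d-1$ dimensions with probability $b_d$. In that case $Z_d\ne0$ increases $p_d$, and otherwise both directions are equally likely. For both functions, $p_d$ changes with total probability $2q_d$. This proves the first claim and (1) for updates. In a deletion, the change has mean zero and variance $\eta^2q_d$.

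For (2), note that a difference of two independent, identically distributed integer variables has its largest atom at zero, by the Cauchy–Schwarz inequality. Conditioning on $Z_d$ gives

$$
s=(1-2q_d)(\pi_0+\pi_1)+q_d(\pi_{-1}+\pi_0)+q_d(\pi_1+\pi_2)=b_d-q_d(\pi_0-\pi_2),
$$

and $0\le\pi_0-\pi_2\le b_d$. This proves the first part of (2).

By Chebyshev's inequality, $|S|\le2\sqrt V$ with probability at least $1/2$. This range contains at most $1+4\sqrt V$ integers, so $s\ge\Pr(S=0)\ge1/(2+8\sqrt V)$. Finally, an update increases $\sum_dp_d$ by $\eta|S|$. Hence $2sV\le2\sum_dq_db_d=\mathbb E|S|\le\sqrt{2V}$. ∎

*Proof of Lemma 2.* The ranked pair is $(x,x')$ or $(x',x)$. So every function $F\ge0$ satisfies $\mathbb E[F(x^{\langle1\rangle},x^{\langle2\rangle})]\le2\mathbb E[F(x,x')]$. Apply this to the squared deviation of the sum from its mean under the unranked step $\theta+\eta(x-x')$. The variance in an update is thus at most twice the variance under the unranked step.

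In an unranked step or a deletion, the dimensions are independent. In both cases the change of $p_d$ has second moment at most $2\eta^2q_d$, and $\|\theta_d\|^2$ changes by at most $2\sqrt2\,\eta$. Both bounds follow. ∎

*Proof of Lemma 3.* Let $n$ be the number of the $T$ updates that remain. Let $B$ be the set of variables whose category 1 has not yet been sampled in these updates. Consider $\Psi=\prod_{d\in B}(1-(1-p_d)^{2n})$.

In an update, each $d\in B$ independently remains in $B$ with probability $(1-p_d)^2$, and then $p_d$ is unchanged. So the expectation of $\Psi$ is preserved. In a deletion, the factors are independent and concave in $p_d$, so the expectation does not increase. After the last update, $\Psi$ is the indicator of $B=\emptyset$, which is necessary for having sampled the optimum. Optional stopping completes the proof. ∎

## Appendix C: Proof of the Budget Theorem

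The proof follows a threshold $r$ that selection raises and noise lowers. We show that some $p_d$ is likely to stay below it, so a run in which the threshold collapses fails.

Let $L=\frac14\log_3m\ge2$ and $c_0=2^{-15}$. Define

$$
r_0=\frac3{2K},\qquad r_{i+1}=(1+\sigma_i)r_i-\delta_i,\qquad \delta_i=c_0\eta_i\min\{1,L\eta_i\}\,\mathbf 1_{\{s_i\le1/4\}}.
$$

Let $\nu$ be the first index $i$ at which one of the following holds:

$$
\text{(S1) }G_i>G_*,\qquad \text{(S2) }\eta_i>\tfrac32r_i,\qquad \text{(S3) }r_i<\frac1{KD^4},\qquad \text{(S4) }t_i=T.
$$

Then $G_\nu\le2G_*$. Every move before $\nu$ satisfies

$$
\frac r2\le r^+\le2r,\qquad \frac{r^+}{G^+}=\frac rG-\frac\delta{G^+},\qquad r\le r_0G\le\tfrac32K^{-4/5}<\tfrac78. \tag{8}
$$

Telescoping the middle identity and using $\ln(1+\sigma)\ge\sigma/2$, we obtain, for $k\le\nu$,

$$
\sum_{i<k}\frac{\delta_i}{G_i}\le2r_0=\frac3K,\qquad \sum_{i<k}\sigma_i\le2\ln G_k. \tag{9}
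$$

If $s>1/4$, then $\eta<2\sigma$. If $s\le1/4$, then $\delta\ge c_0\eta^2$. So every move before $\nu$ satisfies

$$
\eta^2\le3\sigma r+\delta/c_0. \tag{10}
$$

*Proof of (a).* Divide (10) by $G$ and sum, using $r\le r_0G$ and (9). This gives $v_k\le C(1+\ln G_k)/K$. Consequently,

$$
\sum_{i<\nu}\eta_i^2\le G_*v_\nu\le CK^{-4/5}(1+\ln K)\le C.
$$

Since $1-2\eta^2\ge e^{-4\eta^2}$ for $\eta\le1/2$, we also have $\Pi_k\ge c$.

*Proof of (b).* We split the updates before $k$ into three classes.

- If $s>1/4$, then $\eta/\sqrt G\le2\sigma/\sqrt G\le8(G^{-1/2}-(G^+)^{-1/2})$. These updates contribute at most 8 to $\Sigma_k$.
- If $s\le1/4$ and $L\eta>1$, then $\eta=\delta/c_0$. By (9), these updates contribute at most $3\sqrt{G_*}/(c_0K)\le C$.
- Otherwise $\eta^2=\delta/(c_0L)$. By (9) and the Cauchy–Schwarz inequality, these updates contribute at most $\sqrt{3t_k/(c_0LK)}$.

As $L\ge c\ln D$, the claim follows.

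*Proof of (c).* By (a), $v_\nu\le v_*:=C(\ln D)/K$. By (3), $P$ is a supermartingale with $P_0=H$. Since $v_{k+1}$ is $\mathcal F_k$-measurable,

$$
(v_*-v_k)P_k+\sum_{i<k}(v_{i+1}-v_i)P_i
$$

is a nonnegative supermartingale up to time $\nu$. Thus $\mathbb E\sum_{i<\nu}\eta_i^2P_i/G_i\le v_*H$. Kolmogorov's inequality bounds the failure probability by $O(v_*\sqrt m/H)$. This is $O(m^{-1/2}\ln D)$ because $H\ge m/K$.

*Proof of (d).* Apply (c) with $A=M$ to $P$ itself, which is allowed by Lemma 2. On the resulting event, every move before $\nu$ starts with

$$
\frac1m\sum_{d\in M}p_d\le(1+m^{-1/4})K^{-4/5}\le K^{-1/2}.
$$

By the AM–GM inequality, the probability that one of the first $T$ updates samples the optimum from such a state is at most $2TK^{-m/2}\le4D^32^{-m/2}$. This proves the first two assertions.

For the third, write $z_+=\max\{z,0\}$ and define

$$
g_r(p)=(1-p/r)_+^L,\qquad \Phi=\sum_{d\in M}g_r(p_d).
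$$

Initially $\Phi=m3^{-L}=m^{3/4}$.

We claim that each summand is a submartingale up to time $\nu$. Fix $d\in M$ and a move before $\nu$, and write $p=p_d$. There is nothing to prove if $p\ge r$. Otherwise, put $z=1-p/r\in(0,1]$ and $w=p/r-p^+/r^+$. Convexity for $w\le0$ and Taylor's formula for $w>0$ give

$$
g_{r^+}(p^+)=(z+w)_+^L\ge z^L+Lz^{L-1}\Big(w+\frac L4w_+^2\Big). \tag{11}
$$

By (3), $\mathbb E[w]\ge-p\delta/(rr^+)$. This proves the claim if $\delta=0$.

If $\delta>0$, then $s\le1/4$, and so $b_d\le1/3$. By (8), $1-p>1/8$. The event $p^+\le p-\eta/8$ therefore has probability at least $p/12$: its probability is $q_d(1-b_d)$ in an update and $p$ in a deletion. On this event,

$$
r^+w=(1+\sigma)p-\frac pr\delta-p^+\ge\frac\eta8-\delta\ge\frac\eta{16}.
$$

Using $r^+\le2r$ and $\delta\le2^{-15}L\eta^2$, we get

$$
\frac L4\mathbb E[w_+^2]\ge\frac{Lp\eta^2}{24576\,rr^+}\ge\frac{p\delta}{rr^+}.
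$$

Together with (11), this proves the claim.

Next we bound the fluctuations of $\Phi$. The function $g_{r^+}$ is $(2L/r)$-Lipschitz, and it vanishes on $[p_d-\eta,\infty)$ if $p_d\ge4r$. By Lemma 2, $\operatorname{Var}(\Phi^+)\le64mL^2\eta^2/r$.

By (8), $r^+/G^+\le(r/G)e^{-\delta/(2r)}$. On the other hand, $r_\nu/G_\nu\ge1/(4KD^4G_*)$. Hence $\sum_{i<\nu}\delta_i/r_i=O(\ln D)$, and (9) and (10) give $\sum_{i<\nu}\eta_i^2/r_i=O(\ln D)$. The conditional variances of the increments of $\Phi$ thus sum to $O(m\ln^3D)$. By Kolmogorov's inequality,

$$
\Pr(\Phi_\nu=0)=O(m^{-1/2}\ln^3D)=O(m^{-1/3}).
$$

If $\Phi_\nu>0$, then some $d\in M$ has $p_d<r_\nu$ at time $\nu$. Under (S2), we have $r_\nu<\frac23\eta_\nu\le1/N$, where $N$ is the population size at the start of move $\nu$. As $p_d$ is a multiple of $1/N$, it follows that $p_d=0$. Under (S3), we have $p_d<1/(KD^4)$. In both cases, Lemma 3 bounds the conditional probability of sampling the optimum in the next $T$ updates by $2Tp_d\le2/D$.

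Under (S4), we have $T_{\rm Hit}>T$ unless the optimum was sampled before move $\nu$. So, outside an event of probability $O(m^{-1/3})$, the bound $T_{\rm Hit}\le T$ forces (S1). ∎
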